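# Lexicographic Inference with Performance Ratio 1/2 + n^(−o(1)) for a Fixed Number of Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lexicographic inference problem asks for an ordering of the $n$ levels of $t$ attributes that agrees with as many paired comparisons as possible. For fixed $t$, the maximum likelihood randomized algorithm of Kohli, Boughanmi, and Kohli has worst-case performance ratio $1/2+O(1/n)$. The best earlier guarantee that we know for $t\ge 2$ is $1/2+\Omega(1/n)$. For every fixed $t\ge2$, we compute in polynomial time different parameters for the same randomized algorithm and obtain a ratio of at least
$$\tfrac12+\exp\left(-C_t(\ln n\,\ln\ln n)^{1-1/(2t)}\right),$$
where $C_t$ depends only on $t$. The margin over one half thus decays more slowly than any power of $1/n$. The algorithm can be derandomized. We also show that, when $t$ may grow with $n$, a margin of $\exp(-(\ln n)^{1-\varepsilon})$ is unattainable in polynomial time unless NP has randomized quasi-polynomial-time algorithms.

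**Keywords:** lexicographic rules • ordering problems • randomized algorithms • approximation algorithms • small-set expansion

## 1. Introduction

A traveler choosing a flight may look first for a nonstop connection, then for a favorite airline, and then for a morning departure. Each criterion matters only when the earlier ones leave a tie. An analyst who observes the choices would like to recover the order of the criteria. This is easy if the traveler never departs from the rule, and it can be difficult if even a small fraction of the observations are wrong.

*Lexicographic inference* is the corresponding optimization problem. There are $t$ attributes with $n$ levels in all, and each alternative has one level of each attribute. Given $N$ paired comparisons, we seek an ordering of the levels that predicts the largest number of them. Let $z^*$ denote this number.

Kohli, Boughanmi, and Kohli (2019) proposed a randomized algorithm that assigns a parameter $v_j$ to each level, adds independent extreme value noise, and sorts the levels. They chose the parameters by maximum likelihood. Their main guarantee (their Theorem 3) bounds the performance ratio below by $N/z^*$ times the sum of the geometric mean of the fitted probabilities and a dispersion term. The geometric mean is at least $1/2$, so the ratio is at least $1/2$.

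We call the amount by which a performance ratio exceeds $1/2$ its *margin*. The margin of the maximum likelihood algorithm can be as small as $O(1/n)$; see Section 5. Under the Unique Games Conjecture, no polynomial-time algorithm has a positive constant margin (Guruswami et al. 2011). The question is therefore how fast the margin must vanish. We obtain the following results.

(1) For each fixed $t\ge2$, we compute parameters in polynomial time for which the margin is at least
$$\exp\left(-C_t(\ln n\,\ln\ln n)^{1-1/(2t)}\right)=n^{-o(1)}$$
on every instance. This is our main result (Theorem 2). It needs no assumption on how the comparisons or their errors arise. The best earlier margin that we know for any $t\ge2$ is of order $1/n$.

(2) Some restriction on $t$ is needed for a margin of this form. If $t$ may be as large as $n^\varepsilon$, a polynomial-time algorithm with margin $\exp(-(\ln n)^{1-\varepsilon})$ would give randomized quasi-polynomial-time algorithms for NP (Theorem 1). The proof adapts a reduction of Feldman et al. (2012).

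The main result rests on a structural fact. Call a level a *leader* if it decides at least three quarters of the comparisons in which it distinguishes the two alternatives. We find a large subset of the comparisons in which, for *every* ordering, leaders occur in many comparisons. Applied to the unknown optimal ordering, this shows that nearly consistent data contain levels that appear mostly in the preferred alternative within the subset. Such levels can be found by counting. The subset has a special form that lets us turn these counts into a gain on the full data.

The guarantee is asymptotic, and the constant $C_t$ is large. We make no claim about performance on problems of the size used in conjoint studies.

### 1.1. Organization of the Paper

Section 2 reviews earlier work. Section 3 formulates the problem, states the hardness result, and relates subsets of comparisons to the parameters of the randomized algorithm. Section 4 gives the new procedure and its guarantee. Section 5 examines maximum likelihood on an example, and Section 6 concludes. Appendix A contains the proofs.

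## 2. Background

### 2.1. Lexicographic Inference

Kohli and Jedidi (2007) and Yee et al. (2007) gave greedy algorithms that find a consistent ordering whenever one exists. Schmitt and Martignon (2006) showed that a greedy algorithm makes at most $O(n)$ times the minimum number of errors. A uniformly random ordering predicts half of the comparisons in expectation, so the better of the two methods has ratio $1/2+\Omega(1/n)$. Kohli et al. (2019) proved that the problem is NP-hard and introduced the random utility approach used here.

Lexicographic rules are closely related to decision lists. When the number of features is unrestricted, Feldman et al. (2012) showed that it is NP-hard to find a decision list that beats $1/2$ by a constant, even on nearly consistent data. For conjunctions, Feldman (2006) ruled out a margin of $2^{-c\sqrt{\log n}}$ under a quasi-polynomial hardness assumption.

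### 2.2. Linear Ordering Problem

The case $t=1$ is the linear ordering, or maximum acyclic subgraph, problem. Charikar et al. (2007) obtained a margin of $\Omega(1/\log n)$ for it. Their method concerns constraints on two elements, whereas a comparison can involve $2t$ levels.

Guruswami et al. (2011) ruled out a constant margin for linear ordering under the Unique Games Conjecture. Their result carries over to every fixed $t$ by adding attributes that never vary. A proof of the conjecture has recently been announced (OpenAI 2026); none of our proofs depends on it.

For ordering constraints on more elements, K. Makarychev (2013) beat the random ordering when each element occurs in a bounded number of constraints. Y. Makarychev (2026) treated many nearly satisfiable ordering problems by relaxing each constraint to the pairwise precedence relations that it implies. A comparison between alternatives that differ on two or more attributes implies no such relation, so that relaxation gives no information about it.

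### 2.3. Expansion and Random Walks

We use two known ideas. The first is that a subgraph maximizing a suitable ratio of edges to size must expand. It goes back to Komlós and Szemerédi (1996), and the version closest to ours is Tomon's (2022) notion of an $\alpha$-maximal graph. The second is to search for small nonexpanding sets among the threshold sets of a short random walk (Lovász and Simonovits 1990, Arora et al. 2015).

We combine these ideas to obtain expansion simultaneously for all groups of coordinates of a set of tuples. To our knowledge, the consequence for leaders (Lemma 4) and its use for lexicographic inference are new.

## 3. Formulation and a Randomized Algorithm

### 3.1. Discrete Formulation

There are $t\ge2$ attributes, each with at least two levels. Let $L$ be the set of all $n$ levels. Let $R$ be a list of $N\ge1$ paired comparisons between alternatives with different profiles. Repeated comparisons are treated as distinct members of $R$.

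For $r\in R$, let $L_1^r$ be the set of levels that appear only in the preferred alternative and $L_2^r$ the set of levels that appear only in the other one. Put $L_{12}^r=L_1^r\cup L_2^r$, and say that $r$ *contains* the levels in $L_{12}^r$. Each attribute on which the alternatives differ contributes one level to $L_1^r$ and one to $L_2^r$. Define $x_r(j)=1$ on $L_1^r$, $x_r(j)=-1$ on $L_2^r$, and $x_r(j)=0$ elsewhere.

A *sequence* $s$ is an ordering of $L$. It obtains a *nonreversal* for $r$ if the first level of $L_{12}^r$ belongs to $L_1^r$, and a *reversal* otherwise. Let $z(s)$ be the number of nonreversals, and let $z^*=\max_s z(s)$. The *performance ratio* $\phi$ of an algorithm is its expected number of nonreversals divided by $z^*$.

### 3.2. Computational Complexity

The following theorem explains why we restrict the number of attributes.

**Theorem 1.** *Fix $0<\varepsilon<1$. Suppose that a randomized polynomial-time algorithm has*
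$$\phi\ge\tfrac12+\exp\left(-(\ln n)^{1-\varepsilon}\right)$$
*on all instances with $n$ sufficiently large and $t\le n^\varepsilon$. Then every problem in NP has a bounded-error randomized algorithm that runs in time $\exp((\ln m)^{O(1)})$ on inputs of size $m$.*

The reduction follows Feldman et al. (2012) in using two noisy distributions with matching marginals. A lexicographic rule almost always decides within a short initial list of attributes. This allows us to start from ordinary projection games and to obtain the stated rate.

### 3.3. Continuous Formulation

Given $v\in\mathbb R^L$, the randomized algorithm of Kohli et al. (2019) draws independent standard extreme value variables $\epsilon_j$ and arranges the levels in decreasing order of $v_j+\epsilon_j$. Its expected value is
$$E(v)=\sum_{r\in R}p(r),\qquad p(r)=\frac{\sum_{j\in L_1^r}e^{v_j}}{\sum_{j\in L_{12}^r}e^{v_j}}. \tag{1}$$
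We choose $v$ by examining a subset of the comparisons.

First, we put a fixed fraction of them in a common form. Let $\mathcal A$ be the set of attributes that occurs most often as the set on which two compared alternatives differ. Keep these comparisons, of which there are at least $N/2^t$.

Next, consider the attributes in $\mathcal A$ one at a time. The comparisons still kept form a loopless multigraph on the levels of the attribute. Greedily split those levels into two parts so that at least half of the edges cross, and keep the crossing comparisons.

This gives disjoint sets of levels $V_1,\dots,V_d$, where $d=2|\mathcal A|\le2t$. Write $[d]=\{1,\dots,d\}$. The comparisons kept are exactly those with
$$L_{12}^r=\{r_1,\dots,r_d\},\qquad r_k\in V_k\text{ for all }k\in[d].$$
We denote this set by $\mathcal T$ and call $r_k$ the $k$th *coordinate* of $r$. By construction, $|\mathcal T|\ge N/4^t$.

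Call $\mathcal C\subseteq\mathcal T$ *admissible* if there are sets $Y_k\subseteq V_k$ and labelings $\lambda_{kl}=\lambda_{lk}$ of $V_k\cup V_l$ such that
$$\mathcal C=\{r\in\mathcal T:\ r_k\in Y_k\text{ for all }k,\ \ \lambda_{kl}(r_k)=\lambda_{kl}(r_l)\text{ for all }k\ne l\}. \tag{2}$$
Admissible sets are always stored with such a description. The set $\mathcal T$ is admissible. So is the intersection of two admissible sets: intersect the sets $Y_k$, pair the labels, and rename the pairs by integers at most $n$.

The *imbalance* of $\mathcal C$ is
$$b(\mathcal C)=\sum_{j\in L}\max\Big\{0,\ \sum_{r\in\mathcal C}x_r(j)\Big\}.$$

**Lemma 1.** *Given an admissible set $\mathcal C$, one can compute in time $2^{O(t)}\mathrm{poly}(n,N)$ parameters $v$, taking at most three distinct values, such that*
$$E(v)\ge\frac N2+c_t\,b(\mathcal C),\qquad c_t=\frac1{4t\cdot432^t}.$$

Here $E(v)$ is evaluated on all of $R$. The proof accounts for the comparisons outside $\mathcal C$ by using the fact that each alternative has one level per attribute.

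## 4. Randomized Algorithm Using Expanding Sets of Comparisons

By Lemma 1, it suffices to find an admissible set with large imbalance whenever the data are nearly consistent.

Let $\mathcal C\subseteq\mathcal T$. The *degree* $\deg(j)$ is the number of comparisons in $\mathcal C$ that contain $j$. For nonempty $J\subseteq[d]$, join two comparisons $r,r'\in\mathcal C$ if $r_k=r'_k$ for some $k\in J$. The resulting connected components are the *$J$-blocks* of $\mathcal C$. A $\{k\}$-block consists of all comparisons containing one given level of $V_k$. If $I\subseteq J$, every $J$-block is a union of $I$-blocks.

Call $\mathcal C$ *$g$-expanding* if
$$|D|+|F|\le\eta^g|c|\quad\Longrightarrow\quad|D\cap F|\le\eta\,(|D|+|F|) \tag{3}$$
whenever $0<\eta\le1/2$, $I\subset[d]$ is nonempty, $k\in[d]\setminus I$, $c$ is an $(I\cup\{k\})$-block, $D\subseteq c$ is a union of $I$-blocks, and $F\subseteq c$ is a union of $\{k\}$-blocks.

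The procedure uses an integer $q$ that trades the size of $\mathcal C$ against its expansion. Given $q$, put
$$w=\lceil12q\ln\log_2(8n)\rceil,\qquad g=2w+24q(d+4)+2. \tag{4}$$

**Algorithm 1** (Lexicographic Inference Using an Expanding Set)

1. Construct $V_1,\dots,V_d$ and $\mathcal T$ as in Section 3.3.
2. Set $q=2^{2t+1}+\lceil(\ln n)^{1/(2t)}(\ln\ln n)^{-1+1/(2t)}\rceil$.
3. Compute an admissible $g$-expanding set $\mathcal C\subseteq\mathcal T$ by Lemma 3.
4. Compute $v$ from $\mathcal C$ by Lemma 1.
5. Draw the $\epsilon_j$ and arrange the levels in decreasing order of $v_j+\epsilon_j$.

The analysis uses three more lemmas. The first is a test for expansion. For vertex sets $D,F$ on opposite sides of a bipartite multigraph, let $e(D,F)$ be the number of edges between them. Let the *volume* $\mathrm{vol}(D,F)$ be the sum of the degrees of their vertices. Given $M>0$, call $(D,F)$ a *pocket of depth $i$* if
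$$0<\mathrm{vol}(D,F)\le8^{-iq}M\qquad\text{and}\qquad e(D,F)\ge2^{-i}\,\mathrm{vol}(D,F).$$

**Lemma 2.** *Let $M$ and $q$ be positive integers, and consider a bipartite multigraph whose degrees are all at least $M/(8n)$. In time polynomial in its size, $n$, and $q$, one can either find a pocket of integer depth $i\ge2d+6$ or certify that, for all $D,F$ on opposite sides and all $0<\eta\le1/2$,*
$$\mathrm{vol}(D,F)\le\eta^gM\quad\Longrightarrow\quad e(D,F)\le\eta\,\mathrm{vol}(D,F).$$

**Lemma 3.** *For every integer $q\ge2^{d+1}$, one can compute in time $2^{O(d)}\mathrm{poly}(n,N,q)$ an admissible $g$-expanding set $\mathcal C$ with*
$$|\mathcal C|\ge\tfrac12\,n^{-2^{d+1}/q}\,|\mathcal T|.$$

Given $\mathcal C$ and a sequence, a level $j$ of positive degree is a *leader* if it comes first in at least three quarters of the comparisons of $\mathcal C$ that contain it.

**Lemma 4.** *If $\mathcal C$ is $g$-expanding, with $g\ge1$, then for every sequence,*
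$$\sum_{j\text{ a leader}}\deg(j)\ge(8d)^{-2(7g)^{d-1}}\,|\mathcal C|.$$

Lemmas 1, 3, and 4 give the main result.

**Theorem 2.** *For every $t\ge2$, there is a constant $C_t>0$ such that the following holds. Put*
$$\gamma=\exp\left(-C_t(\ln n\,\ln\ln n)^{1-1/(2t)}\right).$$
*On every instance with $t$ attributes, Algorithm 1 computes $v$ deterministically in time $2^{O(t)}\mathrm{poly}(n,N)$, and*
$$\phi=\frac{E(v)}{z^*}\ge\frac12+\gamma.$$
*Moreover, $E(v)\ge N/2$ always, and $E(v)\ge(1/2+\gamma)N$ whenever $z^*\ge(1-2\gamma)N$.*

If maximum likelihood parameters $\hat v$ are available, we can evaluate (1) at both $v$ and $\hat v$ and keep the better vector. This retains every instance-specific guarantee for $\hat v$, as well as Theorem 2. The final sampling step can also be removed.

**Corollary 1.** *For every fixed $t\ge2$, a deterministic polynomial-time algorithm finds a sequence $s$ with $z(s)\ge(1/2+\gamma)z^*$.*

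## 5. Example

No sharper analysis of the maximum likelihood parameters could give Theorem 2. Let the first attribute have levels $1,\dots,m$. Let every other attribute have two levels and never vary in the data, so that $n=m+2t-2$. Take the $m$ comparisons in which level $j$ is preferred to level $j+1$, with indices modulo $m$. Then $z^*=m-1$.

The log-likelihood is $\sum_j\psi(v_j-v_{j+1})$, where $\psi(y)=-\ln(1+e^{-y})$ is strictly concave. The arguments sum to zero, so every maximizer has $\hat v_1=\dots=\hat v_m$. Hence
$$\frac{E(\hat v)}{z^*}=\frac{m/2}{m-1}=\frac12+\frac1{2(n-2t+1)}.$$

The example also shows why subsets help. Suppose that $4$ divides $m$, and split the levels of the first attribute by parity. Then $\mathcal T=R$ has imbalance zero. Removing every fourth level leaves an admissible set consisting of $m/4$ paths, and its imbalance is $m/4$.

## 6. Conclusion

For a fixed number of attributes, the random utility algorithm has performance ratio $1/2+n^{-o(1)}$ when its parameters are computed from an expanding subset of the comparisons. Three parameter values suffice.

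We do not know whether the exponent $1-1/(2t)$ is optimal. Theorem 1 uses a growing number of attributes and gives no lower bound for fixed $t$. In particular, it remains open whether the inverse logarithmic margin known for linear ordering can be attained for two attributes. The best margin for unrestricted $t$ also remains open.

## Appendix A. Proofs of Theorems and Lemmas

Notation introduced within a proof is local to that proof.

**Proof of Theorem 1.** A *projection game* consists of a bipartite graph with sides $U$ and $W$, label sets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to the label of $w$. The *value* is the largest fraction of edges satisfied by a labeling.

We use the following consequence of the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998). For every integer $\ell\ge1$, a 3SAT formula of size $m$ can be transformed in time $m^{O(\ell)}$ into a projection game with $|\Sigma|,|\Gamma|\le2^{O(\ell)}$. The game has value $1$ if the formula is satisfiable and value at most $2^{-13\ell}$ otherwise.

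*Construction.* Put $\ell=\lceil(\ln m)^{1/\varepsilon}\rceil$, $\delta=2^{-\ell}$, and $k=\delta^{-2}$. For each $(i,\sigma)\in[k]\times\Sigma$, create an attribute with levels $(i,\sigma,u)$, where $u\in U\cup\{\bot\}$. Add a default attribute with levels $0$ and $1$. Add unused levels if necessary so that $m^\ell\le n\le m^{O(\ell)}$. Then $t=2^{O(\ell)}\le n^\varepsilon$ for large $m$.

Generate a random comparison as follows.

1. Let $w\in W$ be the endpoint of a uniformly random edge. Choose $k$ independent uniform edges $e_i=(u_i,w)$ at $w$, and choose a fair bit $\chi$.
2. Independently for each $y\in\Gamma$, draw bits $\zeta_{1y},\dots,\zeta_{ky}$, each equal to $1$ with probability $\delta$. They are independent if $\chi=1$ and all equal if $\chi=0$.
3. Declare attribute $(i,\sigma)$ *active* if $\zeta_{i,\pi_{e_i}(\sigma)}=1$ or if an independent coin of probability $\delta^3$ comes up.
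4. Alternative $a_1$ has level $(i,\sigma,u_i)$ on active attributes, $(i,\sigma,\bot)$ on inactive ones, and default level $1$. Alternative $a_0$ has all the levels $(i,\sigma,\bot)$ and default level $0$. Record that $a_\chi$ is preferred to $a_{1-\chi}$.

*Satisfiable formulas.* Take a labeling that satisfies every edge, and let $\sigma(u)$ be the label of $u$. Put the levels $(i,\sigma(u),u)$ first, followed by default level $0$. This sequence prefers $a_1$ exactly when some attribute $(i,\sigma(u_i))$ is active.

All the labels $\sigma(u_i)$ project to the same element of $\Gamma$. The error probability is therefore at most $(1-\delta)^k\le\delta$ if $\chi=1$, and at most $\delta+k\delta^3=2\delta$ if $\chi=0$.

*Unsatisfiable formulas.* Fix a sequence. For each $(i,u)$, rank the labels $\sigma$ by the position of the earlier of $(i,\sigma,u)$ and $(i,\sigma,\bot)$. Let $\Sigma_{i,u}$ consist of the first $\delta^{-4}$ labels, or of all labels if there are fewer.

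For $i\ne i'$, let $\rho$ be the probability that $\pi_{e_i}(\Sigma_{i,u_i})$ and $\pi_{e_{i'}}(\Sigma_{i',u_{i'}})$ intersect. Label each $u$ by a random member of $\Sigma_{i,u}$. Label each $w$ by choosing a random edge $(u',w)$ and projecting a random member of $\Sigma_{i',u'}$. This labeling satisfies an expected fraction of at least $\rho\delta^8$ of the edges, so $\rho\le\delta^5$. Thus the $k$ projected lists are pairwise disjoint, except with probability at most $k^2\delta^5=\delta$.

Fix edges for which the projected lists are disjoint. Sort all attributes $(i,\sigma)$ by the position of the earlier of $(i,\sigma,u_i)$ and $(i,\sigma,\bot)$. Let $P$ consist of the first $\delta^{-4}$ of them, or of all of them if there are fewer. Every $(i,\sigma)\in P$ has $\sigma\in\Sigma_{i,u_i}$. The activity pattern on $P$ therefore involves at most one bit $\zeta_{iy}$ for each $y$, and so it is independent of $\chi$.

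It follows that the prediction obtained by treating all attributes $(i,\sigma)\notin P$ as inactive is correct with probability $1/2$. This prediction can differ from that of the sequence only if $|P|=\delta^{-4}$ and no attribute in $P$ is active. That event has probability at most $(1-\delta^3)^{\delta^{-4}}\le\delta$. In all, the sequence is correct with probability at most $1/2+2\delta$.

*Sampling.* Draw $N=n^2\delta^{-2}$ independent comparisons. By Hoeffding's inequality, with probability at least $1-2\,n!\,e^{-2n^2}$, the success frequency of every sequence is within $\delta$ of its success probability. Then $z^*\ge(1-3\delta)N$ in the satisfiable case and $z^*\le(1/2+3\delta)N$ in the other case.

Finally, $\ln n=O(\ell^{1+\varepsilon})$, so $(\ln n)^{1-\varepsilon}=o(\ell)$. For large $m$, the assumed ratio is thus at least $1/2+7\delta$. In the satisfiable case, the algorithm has expected value at least $(1/2+4\delta)N$, so one run exceeds $(1/2+3\delta)N$ with probability at least $\delta$. Hence $O(1/\delta)$ runs decide satisfiability with bounded error, in total time $m^{O(\ell)}$. $\square$

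**Proof of Lemma 1.** We first remove the label conditions in (2) and then choose the parameters.

*Step 1: Passing to a product set.* Choose $i$ such that the levels of $V_i$ contribute at least $b(\mathcal C)/d$ to the imbalance. Remove from $Y_i$ every level $j$ with $\sum_{r\in\mathcal C}x_r(j)\le0$. The new admissible set $\mathcal C'$ satisfies $\sum_{r\in\mathcal C'}x_r(r_i)\ge b(\mathcal C)/d$.

For each unordered pair $\{k,l\}$ and each label $a$, let $\xi_{kl}(a)$ be an independent uniform sign. For $j\in V_k$, define
$$f_k(j)=\mathbf 1[j\in Y_k]\prod_{l\ne k}\xi_{kl}(\lambda_{kl}(j)).$$
For $r\in\mathcal T$, the expectation of $\prod_kf_k(r_k)$ is $\mathbf 1[r\in\mathcal C']$. Conditional expectations of products of signs are easy to compute, so we can fix the signs one at a time to obtain
$$\sum_{r\in\mathcal T}x_r(r_i)\prod_kf_k(r_k)\ge b(\mathcal C)/d.$$

Write each $f_k$ as the difference of two indicator functions and expand the product. One of the $2^d$ terms gives sets $Z_k\subseteq V_k$ for which the integer
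$$\beta=\sum_{r\in\mathcal T:\ r_k\in Z_k\text{ for all }k}x_r(r_i)$$
satisfies $|\beta|\ge b(\mathcal C)/(d2^d)$.

*Step 2: A family of parameter vectors.* Divide the levels of each attribute into three possibly empty classes. For an attribute with parts $V_k,V_l$, the classes are $Z_k$, $Z_l$, and the remaining levels. For an attribute outside $\mathcal A$, put all levels in one class.

Consider the $27^t$ functions $\tau:L\to\{0,1,2\}$ obtained by giving a value to each class, counted with multiplicity. With $B=8tN4^t$, associate with $\tau$ the parameters defined by $e^{v_j}=B^{\tau(j)}$. The algorithm returns the best of these vectors.

Suppose that $\tau$ is chosen uniformly, and fix $r\in R$. On each attribute where the alternatives differ, their two levels receive values that are either equal or independent and uniform. Different attributes are independent. Exchanging the two alternatives therefore preserves the joint distribution of the values and replaces $p(r)$ by $1-p(r)$. Hence the average of $2E(v)-N$ over the family is zero. This proves the lemma if $\beta=0$, so assume $|\beta|\ge1$.

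*Step 3: The expected value varies over the family.* Let $G_r(\tau)$ be the average of $x_r(j)$ over the levels of $L_{12}^r$ with the largest value of $\tau$, and let $G=\sum_{r\in R}G_r$. The other levels of $L_{12}^r$ carry at most a fraction $2t/B$ of the denominator in (1). Thus
$$|2E(v)-N-G(\tau)|\le\frac{4tN}B=\frac1{2\cdot4^t}. \tag{A.1}$$

For $I\subseteq[d]\setminus\{i\}$, put $Z(I)=Z_i\cup\bigcup_{k\in I}Z_k$. Let $\tau_I^0$ equal $0$ on $Z(I)$ and $2$ elsewhere. Let $\tau_I^1$ be the same, except that it equals $1$ on $Z_i$. Both functions belong to the family.

If $L_{12}^r\not\subseteq Z(I)$, then $G_r(\tau_I^1)=G_r(\tau_I^0)$. Otherwise, $G_r(\tau_I^0)=0$ and $G_r(\tau_I^1)=\sum_{j\in Z_i}x_r(j)$. The last equality holds because $Z_i$ lies in one attribute, so $r$ contains none of its levels, one level, or two levels of opposite sign.

By inclusion and exclusion,
$$\sum_{I\subseteq[d]\setminus\{i\}}(-1)^{d-1-|I|}\big(G(\tau_I^1)-G(\tau_I^0)\big)=\beta.$$
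Indeed, a comparison contributes only if $L_{12}^r$ lies in $\bigcup_kZ_k$ and meets every $Z_k$. Since it contains at most two levels of each attribute, it then belongs to $\mathcal T$ and contributes $x_r(r_i)$.

Two values of $G$ therefore differ by at least $|\beta|/2^{d-1}\ge2|\beta|/4^t$. By (A.1), two values of $2E(v)-N$ differ by at least $|\beta|/4^t$. Among $27^t$ numbers with sum zero, the largest is at least their range divided by $27^t$. The best vector thus satisfies
$$E(v)\ge\frac N2+\frac{|\beta|}{2\cdot108^t}\ge\frac N2+c_t\,b(\mathcal C).\qquad\square$$

**Proof of Lemma 2.** Give vertex $u$ the measure $\mu(u)=\deg(u)/M$. For a simple random walk from a given vertex, let $f_h(u)$ be the probability of being at $u$ after $h$ steps, divided by $\mu(u)$. Then
$$\sum_u\mu(u)f_h(u)=1,\qquad f_{h+1}(u)=\frac1{\deg(u)}\sum_{\text{edges }uu'}f_h(u').$$

For every starting vertex and every $0\le h<w$, the algorithm examines all pairs
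$$D_y=\{u:f_h(u)>y\},\qquad F_z=\{u:f_{h+1}(u)>z\}\qquad(y,z>0).$$
These sets lie on opposite sides. There are polynomially many such pairs, and exact rational arithmetic computes them in polynomial time. If one of them is a pocket of depth at least $2d+6$, the algorithm returns it. Suppose that none is.

*Step 1: A bound for the examined pairs.* Put $\rho=1/(3q)$ and $K=2^{2d+6}$. Every examined pair, with $x=\mu(D_y)+\mu(F_z)$, satisfies
$$e(D_y,F_z)/M\le Kx^{1+\rho}. \tag{A.2}$$
This is trivial if $x=0$ or $x^\rho>1/K$. Otherwise, choose $i\ge2d+6$ with $2^{-i-1}<x^\rho\le2^{-i}$. Then $x\le8^{-iq}$. Since the pair is not a pocket of depth $i$, we have $e(D_y,F_z)/M<2^{-i}x<2x^{1+\rho}$.

*Step 2: The walk spreads.* Let $Q_h=\sum_u\mu(u)f_h(u)^2$. We have $Q_0\le8n$, and $Q_{h+1}\le Q_h$ by Jensen's inequality. Also,
$$Q_{h+1}=\int_0^\infty\!\!\int_0^\infty\frac{e(D_y,F_z)}M\,dy\,dz,\qquad\int_0^\infty\mu(D_y)\,dy=1,\qquad\int_0^\infty y\,\mu(D_y)\,dy=\frac{Q_h}2.$$
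The last two identities hold for $F_z$ as well, with $Q_{h+1}$ in place of $Q_h$.

Suppose that $Q=Q_h\ge1$, and put $T=2\sqrt Q$ and $A=Q^{\rho/4}$. The integrand of the double integral is at most $\min\{\mu(D_y),\mu(F_z)\}$. We bound three regions.

- The region where $y\le T$ or $z\le T$ contributes at most $2T$.
- The region where $z\le y/A$ or $y\le z/A$ contributes at most $Q/A$.
- In the remaining region, Markov's inequality gives $\mu(D_y)+\mu(F_z)\le2/T=Q^{-1/2}$. By (A.2), the integrand is at most $KQ^{-\rho/2}(\mu(D_y)+\mu(F_z))$. Since $z<Ay$ and $y<Az$, this region contributes at most $KQ^{-\rho/2}AQ$.

Adding these bounds gives
$$Q_{h+1}\le(K+5)\,Q^{1-\rho/4}\le2^{2d+8}\,Q^{1-1/(12q)}.$$
Hence $a_h=\log_2\max\{1,Q_h\}$ satisfies $a_{h+1}\le(1-\frac1{12q})a_h+2d+8$ for all $h<w$. By the choice of $w$ in (4), for every starting vertex,
$$Q_w\le2^{1+24q(d+4)}. \tag{A.3}$$

*Step 3: Arbitrary pairs.* Suppose that $e(D,F)>\eta\,\mathrm{vol}(D,F)$. Repeatedly remove from $D\cup F$ a vertex that has less than a fraction $\eta$ of its edges going to the remaining set. Each removal preserves the strict inequality, so a nonempty set $U$ remains.

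A walk started in $U$ stays there for $w$ steps with probability at least $\eta^w$. By the Cauchy–Schwarz inequality, $\eta^{2w}\le\mu(U)Q_w$. Using (A.3) and $\eta\le1/2$, we obtain
$$\mathrm{vol}(D,F)/M\ge\mu(U)\ge\eta^{g-1}>\eta^g.$$
This is the contrapositive of the required implication. $\square$

**Proof of Lemma 3.** For nonempty $\mathcal C\subseteq\mathcal T$, let $M_J(\mathcal C)$ be the size of its largest $J$-block. Define
$$\Phi(\mathcal C)=|\mathcal C|\prod_{\emptyset\ne J\subseteq[d]}M_J(\mathcal C)^{-1/q},\qquad\alpha=\frac{2^d-1}q\le\frac12.$$
There are at most $n$ blocks of each kind, so $|\mathcal C|/n\le M_J(\mathcal C)\le|\mathcal C|$. Hence
$$|\mathcal C|^{1-\alpha}\le\Phi(\mathcal C)\le n^\alpha|\mathcal C|^{1-\alpha}. \tag{A.4}$$

We describe a round that starts with a nonempty admissible set $\mathcal C_0$. It produces either an admissible $g$-expanding subset of size at least $|\mathcal C_0|/2$, or an admissible subset $\mathcal C_1$ with $\Phi(\mathcal C_1)\ge2\Phi(\mathcal C_0)$.

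This suffices. Start with $\mathcal T$, and begin a new round from $\mathcal C_1$ whenever the second outcome occurs. By (A.4), this happens at most $\log_2n$ times. Every starting set has $\Phi(\mathcal C_0)\ge\Phi(\mathcal T)$, and therefore
$$|\mathcal C_0|\ge n^{-\alpha/(1-\alpha)}|\mathcal T|\ge n^{-2^{d+1}/q}|\mathcal T|.$$

*The round.* Let $\deg_0$ denote degrees in $\mathcal C_0$. Set $\mathcal C=\mathcal C_0$, and repeat the following while $|\mathcal C|\ge|\mathcal C_0|/2$.

(a) If some level $j$ has
$$0<\deg(j)<\frac{\deg_0(j)}{8d}+\frac{|\mathcal C_0|}{8n},$$
delete all comparisons containing $j$.

(b) Otherwise, consider each nonempty $I\subset[d]$ and each $k\notin I$, and put $J=I\cup\{k\}$. Form the bipartite multigraph whose vertices are the $I$-blocks and the $\{k\}$-blocks of $\mathcal C$. Each comparison is an edge joining its two blocks. Apply Lemma 2 with $M=M_J(\mathcal C_0)$. Its degree condition holds because (a) does not apply.

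If none of these calls returns a pocket, output $\mathcal C$. This set is $g$-expanding because its $J$-blocks have size at most $M_J(\mathcal C_0)$. It is admissible because every deletion, here and below, amounts to removing levels from the sets $Y_k$.

If some call returns a pocket $(D,F)$ of depth $i$, identify $D$ and $F$ with the unions of their blocks. Then $\mathrm{vol}(D,F)=|D|+|F|$ and $e(D,F)=|D\cap F|$. Record the set of levels
$$X=\{r_l:r\in D,\ l\in I\}\cup\{r_k:r\in F\}$$
with *type* $(J,i)$. The comparisons of $\mathcal C$ containing a level of $X$ are exactly those in $D\cup F$. Delete them.

*If the loop ends without output.* The recorded sets are pairwise disjoint, because their levels have positive degree when recorded and degree zero afterward.

Rule (a) applies at most once to each level, and $\sum_j\deg_0(j)=d|\mathcal C_0|$. It therefore deletes at most $|\mathcal C_0|/4$ comparisons. The recorded pockets thus have total volume at least $|\mathcal C_0|/4$. Since $\sum_{J\ne\emptyset}\sum_{i\ge1}2^{-d-i}<1$, the pockets of some type $(J,i)$ have total volume at least $2^{-d-i-2}|\mathcal C_0|$.

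Let $\mathcal C_1$ consist of the comparisons in $\mathcal C_0$ whose coordinates in $J$ all lie in a single recorded set of this type. Labeling each level by its recorded set shows that $\mathcal C_1$ is admissible. It contains the disjoint sets $D\cap F$ from all pockets of this type, so
$$|\mathcal C_1|\ge2^{-d-2}\,4^{-i}\,|\mathcal C_0|.$$

All comparisons in one $J$-block of $\mathcal C_1$ use the same recorded set $X$. Let $k$ and $F$ be those of its pocket. Rule (a) did not apply when $X$ was recorded, so the size of the block is at most
$$\sum_{j\in X\cap V_k}\deg_0(j)\le8d\,|F|\le8d\cdot8^{-iq}M_J(\mathcal C_0).$$

The other maximum block sizes cannot increase when we pass to a subset. Since $i\ge2d+6$,
$$\frac{\Phi(\mathcal C_1)}{\Phi(\mathcal C_0)}\ge2^{-d-2}\,4^{-i}\,\frac{8^i}{8d}=\frac{2^{i-d-5}}d\ge2.$$

Each round has at most $N$ iterations, and each iteration makes at most $d2^d$ calls to Lemma 2. This gives the running time. $\square$

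**Proof of Lemma 4.** Fix a sequence. A *prefix* is a possibly empty initial segment of it. For a prefix $S$ and nonempty $J\subseteq[d]$, define
$$H_J(S)=\{r\in\mathcal C:\ r_k\in S\text{ for some }k\in J\},$$
$$O_J(S)=\{r\in\mathcal C:\ r\text{ contains a leader, or }r_k\in S\text{ for some }k\notin J\}.$$
Put $\theta_1=1/(8d)\le1/16$ and $\theta_{m+1}=\theta_m^{7g}$. We prove by induction on $|J|$ that every $J$-block $c$ and every prefix $S$ satisfy
$$|c\cap O_J(S)|\ge\theta_{|J|}^2\,|c\cap H_J(S)|. \tag{A.5}$$
For $J=[d]$ and $S=L$, summing (A.5) over the blocks shows that at least $\theta_d^2|\mathcal C|$ comparisons contain a leader. This implies the lemma.

If $|J|=1$, then $c$ consists of the comparisons containing some level $j$. If $j\notin S$, the right side of (A.5) is zero. If $j$ is a leader, the left side is $|c|$. In the remaining case, more than a quarter of the comparisons in $c$ contain a level earlier than $j$. That level belongs to $S$ and occupies another coordinate. Thus (A.5) holds.

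Now let $|J|=a\ge2$, and fix a $J$-block $c$. Write $h(S)=|c\cap H_J(S)|$ and $o(S)=|c\cap O_J(S)|$. Both are nondecreasing in $S$.

*Step 1: Short prefixes.* We claim that
$$h(S)<\theta_a|c|\quad\Longrightarrow\quad o(S)\ge\tfrac12\theta_{a-1}^3\,h(S). \tag{A.6}$$
Suppose that this fails for some $S$, and omit $S$ from the notation. Then $h>0$.

For nonempty $I\subseteq J$, call an $I$-block $c'\subseteq c$ *dense* if $|c'\cap H_I|\ge\theta_{|I|}|c'|$. Let $D_I$ be the union of the dense $I$-blocks in $c$. For $m=1,\dots,a$, we find $I\subseteq J$ of size $m$ with
$$|D_I\cap H_I|\ge\theta_mh. \tag{A.7}$$
For $m=a$, this says that $c$ is dense, which contradicts $h<\theta_a|c|$.

For a single coordinate, $D_{\{k\}}=c\cap H_{\{k\}}$. One of these sets has size at least $h/d$, which gives (A.7) for $m=1$.

Suppose that (A.7) holds for a set $I$ of size $m<a$. Apply the induction hypothesis (A.5) to each block of $D_I$ and add:
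$$\theta_m^3h\le|D_I\cap O_I|\le o+\sum_{k\in J\setminus I}|D_I\cap H_{\{k\}}|.$$
Because $o<\frac12\theta_{a-1}^3h\le\frac12\theta_m^3h$, some $k\in J\setminus I$ satisfies
$$|D_I\cap H_{\{k\}}|\ge\frac{\theta_m^3h}{2d}\ge4\theta_m^4h. \tag{A.8}$$

Put $I'=I\cup\{k\}$. Let $c'\subseteq c$ be an $I'$-block that is not dense, and put
$$h'=|c'\cap H_{I'}|,\qquad D=c'\cap D_I,\qquad F=c'\cap H_{\{k\}}.$$
The set $D$ is a union of dense $I$-blocks, so $|D|\le h'/\theta_m$. The set $F$ is a union of $\{k\}$-blocks, and $|F|\le h'$. Hence
$$|D|+|F|\le\frac{2h'}{\theta_m}<2\theta_m^{7g-1}|c'|\le\theta_m^{5g}|c'|.$$
Applying (3) with $\eta=\theta_m^5$ gives $|D\cap F|\le2\theta_m^4h'$.

The numbers $h'$ sum to at most $h$. So the $I'$-blocks that are not dense contain at most $2\theta_m^4h$ of the comparisons counted in (A.8). The others lie in $D_{I'}\cap H_{I'}$, and there are at least $2\theta_m^4h\ge\theta_{m+1}h$ of them. This proves (A.7) for $I'$ and establishes (A.6).

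Since $\frac12\theta_{a-1}^3\ge\theta_a^2$, inequality (A.5) follows whenever $h(S)<\theta_a|c|$.

*Step 2: Long prefixes.* Suppose that $h(S)\ge\theta_a|c|$. Take the shortest prefix with this property, let $j$ be its last level, and let $S'\subseteq S$ be the set of levels before $j$. Adding $j$ increases $h$, so $j$ occurs in $c$ in a coordinate belonging to $J$. All comparisons of $\mathcal C$ containing $j$ therefore lie in $c$.

If $j$ is a leader, all these comparisons belong to $O_J(S')$. Otherwise, more than a quarter of them contain a level of $S'$. In either case, $\deg(j)\le4(h(S')+o(S'))$. Applying (A.6) to $S'$, we obtain
$$\theta_a|c|\le h(S')+\deg(j)\le5h(S')+4o(S')\le14\,\theta_{a-1}^{-3}\,o(S).$$
Because $\theta_{a-1}^3/14\ge\theta_a$, it follows that $o(S)\ge\theta_a^2|c|\ge\theta_a^2h(S)$. This completes the induction. $\square$

**Proof of Theorem 2.** The running time and the bound $E(v)\ge N/2$ follow from Lemmas 1 and 3.

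Fix an optimal sequence. By Lemmas 3 and 4 and the bound $|\mathcal T|\ge N/4^t$, the degrees of its leaders in $\mathcal C$ sum to at least $\omega N$, where
$$\omega=\tfrac12\,4^{-t}\,n^{-2^{d+1}/q}\,(8d)^{-2(7g)^{d-1}}.$$

Put $\Lambda=\ln n\,\ln\ln n$, and recall that $n\ge4$. The choice of $q$ in Algorithm 1 gives
$$\frac{\ln n}q\le\Lambda^{1-1/(2t)},\qquad g=O_t(q\ln\ln n)=O_t\big(\Lambda^{1/(2t)}\big).$$
Since $d\le2t$, we have $\ln(1/\omega)=O_t(\Lambda^{1-1/(2t)})$. We can therefore choose $C_t$ so that $\gamma\le c_t\omega/4\le\omega/16$ on every instance.

For a leader $j$, let $e_j$ be the number of reversals in $\mathcal C$ in which $j$ comes first. At least $\frac34\deg(j)-e_j$ of the comparisons in $\mathcal C$ have $x_r(j)=1$. Hence
$$\sum_{r\in\mathcal C}x_r(j)\ge\tfrac12\deg(j)-2e_j.$$
Each reversal has only one first level, so summing over the leaders gives
$$b(\mathcal C)\ge\tfrac12\,\omega N-2(N-z^*).$$

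*Case 1: $z^*\ge(1-2\gamma)N$.* Then $b(\mathcal C)\ge(\omega/2-4\gamma)N\ge\omega N/4$. By Lemma 1,
$$E(v)\ge\left(\tfrac12+\gamma\right)N\ge\left(\tfrac12+\gamma\right)z^*.$$

*Case 2: $z^*<(1-2\gamma)N$.* Then
$$\phi\ge\frac{N/2}{(1-2\gamma)N}\ge\frac12+\gamma.\qquad\square$$

**Proof of Corollary 1.** The random sequence can be generated by drawing the levels successively, without replacement, with probabilities proportional to $e^{v_j}$ (Beggs et al. 1981). Given a prefix, each comparison either is already decided or has conditional nonreversal probability $p(r)$. The weights $e^{v_j}$ from Lemma 1 are integers of polynomial bit length, so conditional expected values can be computed exactly in polynomial time.

At each position, choose a level that maximizes the conditional expected value. The resulting sequence has $z(s)\ge E(v)$, and Theorem 2 applies. $\square$
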